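# Crowdfunding with Deadlines: A Short Drift Proof of the Curate-Share Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aminian and Niazadeh (2026) model an all-or-nothing crowdfunding platform with Poisson arrivals. Donor choice depends only on the displayed project types and has downward-closed marginals. Payments are positive integers whose law depends only on a project's type and funding level. Their main theorem concerns markets in which arrival rates grow by a factor $\kappa$ while goals and deadlines stay fixed. It says that their Curate-Share policy earns a $1-\tilde O(1/\kappa)$ fraction of the fluid optimum and meets feasible fairness floors up to the same factor. The central step of their proof computes the stationary law of a processor-sharing network.

We prove the same theorem, for the same policy and with the same rates, without computing that law. If $W$ is the number of donations that the active projects have yet to consume, one drift equation for $W(W+1)$ bounds the blocking probability. The argument applies from any initial state. A separate telescoping identity recovers their exact finite-market blocking probability. In the same model, a second quadratic drift shows that a variant serving the oldest project first has long-run ratio $1-O(1/\kappa)$. This answers their question of whether the polylogarithmic factor is necessary.

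*Key words:* crowdfunding platforms; online resource allocation; fluid approximation; drift method; finite-buffer queues

## 1. Introduction

A classroom request on DonorsChoose pays off only if it collects its whole goal before it expires. Donors are scarce, so a platform that spreads them over too many requests may complete few of them. It must decide which projects to keep and which to show, without knowing who will arrive next.

Aminian and Niazadeh (2026), henceforth AN, formalize this problem and propose the policy Curate-Share. A linear program assigns a donor rate to each project type. The policy divides that rate evenly among the type's active projects, and it caps their number so that each one advances quickly. AN's main theorem (their Theorem 3) bounds the relative loss against the program by $\tilde O(1/\kappa)$ in a market of scale $\kappa$. Here $\tilde O$ hides powers of $\log\kappa$, and constants may depend on the unscaled instance.

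We consider two questions:

- *How much of the system's stationary behavior must be known to prove this theorem?*
- *Can another policy avoid the logarithms?*

### 1.1. Challenges

The policy loses a project when the cap blocks it or when its donations come too late. The second loss is a Poisson tail. The first is harder to bound, because the number of active projects is not a Markov chain: whether a donation frees a slot depends on the recipient's funding level.

AN therefore determine the joint stationary law of the numbers of projects at all levels. They write down a multinomial product form, verify two families of partial-balance equations, and sum out the levels to find that the count is uniform. As they note, this is a case of processor-sharing insensitivity (Kelly, 1979; Whittle, 1985). Zachary (2007) gives a more direct proof of insensitivity, but it too exhibits the entire stationary law and checks its invariance. The main theorem needs only an upper bound on the probability of one event.

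### 1.2. Contributions and Results

All results hold in AN's model (Assumption 1 below) and presume that the fluid program, including any fairness floors, is feasible.

*(i) The main theorem without a product form (Sections 4.1–4.4).* We prove AN's Theorem 3 with the same bounds on both losses: $O(\log\kappa/\kappa)$ for blocking, and $O((\log\kappa)^{G-1}/\kappa)$ for missing the deadline when the goal is $G$ (Theorem 2). One scalar equation (Lemma 3) replaces their Definition 1, Theorem 1 and Lemma 6. The only tool is the elementary theory of finite Markov chains, and the policy need not start in stationarity. The other steps are condensed versions of AN's arguments, all proved here.

*(ii) The finite-market statements (Section 4.5).* Our blocking bound exceeds the exact value by a factor of at most $(G+1)/2$, which is constant in the main theorem. AN also obtain the exact value, and a guarantee at every arrival time under their explicit initialization. Proposition 1 recovers both from a telescoping sum. Its idea is Zachary's, and (i) does not use it.

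*(iii) A policy without the logarithms (Section 5).* If each type's donors go to its oldest active project, no cap is needed and the long-run relative loss is $O(1/\kappa)$ (Theorem 3). This matches AN's $\Omega(1/\kappa)$ impossibility result. The claim concerns the modified policy, not Curate-Share.

### 1.3. Sketch of the techniques

Consider one type, with donor rate $y$ and cap $K$. Draw each project's payments in advance, and let $W$ count the donations that the active projects have yet to consume. The fluid plan makes this work arrive at rate $y$, which is also the rate at which donors remove it.

Now follow $W(W+1)$. Below the cap, the terms of its drift that are linear in $W$ cancel, and the drift is at most $(G+1)y$. At the cap, arrivals are refused and the drift is $-2yW\le-2yK$, since each of the $K$ projects needs at least one more donation. The drift averages to zero, so the system spends at most a fraction $(G+1)/(2K)$ of its time at the cap.

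Setting a quadratic drift to zero is a classical device (Kingman, 1962; Eryilmaz and Srikant, 2012). Our observation is that, applied to this hidden workload, it does the job for which AN use insensitivity.

**Roadmap.** Sections 2 and 3 restate AN's model and benchmark. Section 4 analyzes Curate-Share, Section 5 treats the oldest-first variant, and Section 6 concludes. The companion holds further references (Section EC.1) and all proofs (Section EC.2).

## 2. Model

### 2.1. Primitives

*Projects and donors.* There are finitely many project types $j\in\mathcal J$ and donor types $i\in\mathcal I$. They arrive in independent Poisson streams with rates $\lambda_j>0$ and $\mu_i>0$. A type-$j$ project has an integer goal $G_j\ge1$, a lifetime $D_j>0$ and a value $w_j\ge0$. It starts at funding level $0$.

*Choice and payments.* A type-$i$ donor who sees the set of types $R\subseteq\mathcal J$ picks $j\in R$ with probability $\varphi_i(j\mid R)$, and may pick nothing. Put $\varphi_i(j\mid R)=0$ for $j\notin R$, and let

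$$\widehat F_i:=\operatorname{conv}\{(\varphi_i(j\mid R))_{j\in\mathcal J}:R\subseteq\mathcal J\}.$$

A gift to a type-$j$ project at level $g$ is a positive integer with law $q_{j,g}$. Write $\bar q_{j,g}(k):=\sum_{p\ge k}q_{j,g}(p)$.

**ASSUMPTION 1 (AN's donor model).** *(a) A donor's choice probabilities depend on the display only through the set of types shown. (b) Each $\widehat F_i$ is downward closed in the nonnegative orthant. (c) Given $(j,g)$, a payment is drawn from $q_{j,g}$ independently of the donor and of the past.*

### 2.2. Policy, objective, and constraints

Using only the past, a policy admits or rejects each project and selects the projects that each donor sees. A project is *funded* if its level reaches $G_j$ by age $D_j$. Let $S_j^{\pi,T}$ be the expected number of type-$j$ projects that policy $\pi$ funds by time $T$, divided by $T$. The objective is

$$J(\pi):=\limsup_{T\to\infty}\sum_j w_jS_j^{\pi,T}.$$

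Each type in a protected set $\mathcal P\subseteq\mathcal J$, possibly empty, also has a floor $\beta_j>0$ on its long-run funded fraction.

## 3. The fluid filter

AN's program has a variable $M_j(g)$ for each $0\le g<G_j$, the rate of donations to type-$j$ projects at level $g$. These variables determine the rates at which levels are entered,

$$\Pi_j(0):=\lambda_j,\qquad \Pi_j(g):=\sum_{r<g}q_{j,r}(g-r)M_j(r)\quad(1\le g<G_j).\tag{1}$$

They also determine each type's donor rate and success probability,

$$y_j:=\sum_gM_j(g),\qquad \rho_j:=\frac1{\lambda_j}\sum_g\bar q_{j,g}(G_j-g)M_j(g).\tag{2}$$

The program is

$$\mathrm{OPT}_{\mathrm{LP}}:=\max\Big\{\sum_j\lambda_jw_j\rho_j\ :\ 0\le M_j(g)\le\Pi_j(g),\ \ (y_j)_j\in\sum_i\mu_i\widehat F_i,\ \ \rho_j\ge\beta_j\ (j\in\mathcal P)\Big\}.\tag{P}$$

Throughout, we assume that (P) is feasible and fix an optimal solution, the *plan*. Types with $\rho_j=0$ are unprotected and add nothing to the optimum, so the policies reject them. From now on $j$ ranges over the remaining types, for which $\rho_j>0$ and $y_j>0$. Define

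$$c_j(g):=M_j(g)/\Pi_j(g)\in[0,1],\qquad\text{with } 0/0:=0.$$

**DEFINITION 1 (Large-market scaling).** At scale $\kappa$, the arrival rates are $(\lambda,\mu)=\kappa(\lambda^\circ,\mu^\circ)$ and all other primitives are fixed. The plan is $\kappa$ times a fixed optimal plan at scale $1$, which is optimal because (P) is homogeneous. Thus $y_j=\kappa y_j^\circ$, while $c_j$ and $\rho_j$ do not depend on $\kappa$.

## 4. The online algorithm: Curate-Share

AN's policy takes a floor rate $u_j>0$ for each type. It keeps a set of *active labels*, of which $N_j$ have type $j$, and follows three rules.

- *Maintenance.* Whenever a project enters a level $g<G_j$, including level $0$ on admission, its label stays active with probability $c_j(g)$ and is dropped otherwise. The label also leaves on reaching the goal.
- *Display.* Each type with $N_j>0$ is selected by donors at total rate $y_j$. Each such donor goes to a uniformly random active label of that type.
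- *Admission control.* A type-$j$ arrival is admitted exactly when $N_j<K_j:=\lfloor y_j/u_j\rfloor$.

A label does not leave at its deadline. After the deadline it earns nothing: donors routed to it are turned away and their payments are simulated. The system may also begin with up to $K_j$ *phantom* labels of type $j$, which are treated in the same way. We call their initial distribution the *start*. AN prescribe one particular start (Section 4.5). We allow any, including the empty one.

To implement Display, write $(y_j)_j=\sum_i\mu_ix_i$ with $x_i\in\widehat F_i$, and zero the coordinates of $x_i$ that belong to types with no active label. By Assumption 1(b), the result lies in $\widehat F_i$. It is therefore the mean choice vector of some random assortment, which the platform shows to type-$i$ donors.

Under these rules, the transition rates of one type do not involve the others. **We therefore study one type at a time and omit the index $j$ when possible.**

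### 4.1. Maintenance

By Assumption 1(c), a project's sequence of payments and coin flips does not depend on when its donors come. For the analysis, draw this sequence on arrival, up to the point where the label is dropped or reaches the goal. Call it the project's *script*. The scripts of arrivals are i.i.d., and the policy never sees their unused parts. A phantom label receives a script that begins at its initial level.

Let $L$ be the number of donations in an arrival's script. Payments are positive, so $0\le L\le G$.

**LEMMA 1 (Scripts follow the plan).** *A script reaches the goal with probability $\rho$, and $\lambda\,\mathbb E[L]=y$.*

The *configuration* $X(t)$ is the multiset of the levels of the active labels. It is a finite continuous-time Markov chain. So is the *enlarged configuration*, which also records the unused part of each active script. Both chains can reach the empty state from every state, so each converges from any start to a unique stationary law.

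As in AN, let $\alpha$ be the stationary probability that $N=K$. Let $\delta$ be the probability that a project admitted to the stationary system is still active at age $D$, with $\delta:=0$ if $K=0$. AN write $\bar y_j$, $K_j^\square$, $K_j^{\mathrm{don}}$ and $\alpha_j^{\mathrm{block}}$ for our $y$, $K$, $L$ and $\alpha$.

### 4.2. Display

Every active label receives donors at rate $y/N\ge u$, which controls the deadline loss.

**LEMMA 2 (Deadline loss).** *If $Y$ is Poisson with mean $uD$ and independent of $L$, then*

$$\delta\le\mathbb P[Y<L]\le e^{-uD}\sum_{k<G}\frac{(uD)^k}{k!}.$$

### 4.3. Admission control

The next lemma takes the place of the product form.

**LEMMA 3 (Blocking loss).** *The stationary blocking probability satisfies*

$$\alpha\le\frac{G+1}{2K+G+1}\le\frac{(G+1)\,u}{2y}.$$

REMARK 1. The drift computation behind Lemma 3 never asks which label receives a donation. The order $1/K$ comes from serving a nonempty type at its full rate $y$. The even split matters only for Lemma 2 and for the exact law in Section 4.5.

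### 4.4. The guarantee

A project is funded if it is admitted, its script reaches the goal, and the script ends in time. This gives the bounds of AN's Theorem 2 and Corollary 2.

**THEOREM 1 (Guarantee for each type).** *Suppose that Assumption 1 holds and (P) is feasible. Let $\pi$ be Curate-Share with any floor rates and any start. The probability that a type-$j$ project arriving at time $t$ is funded converges, as $t\to\infty$, to a limit $\rho_j^{\mathrm{ALG}}$. Under a stationary start it equals this limit for every $t$. Moreover, $S_j^{\pi,T}\to\lambda_j\rho_j^{\mathrm{ALG}}$ and*

$$\rho_j^{\mathrm{ALG}}\ge(1-\alpha_j)(\rho_j-\delta_j)_+.\tag{3}$$

*Hence, with $\mathrm{CR}:=\min_j(1-\alpha_j)(1-\delta_j/\rho_j)_+$,*

$$J(\pi)\ge\mathrm{CR}\cdot\mathrm{OPT}_{\mathrm{LP}}\qquad\text{and}\qquad\rho_j^{\mathrm{ALG}}\ge\mathrm{CR}\cdot\beta_j\quad(j\in\mathcal P).\tag{4}$$

Inserting Lemmas 2 and 3 gives AN's main theorem.

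**THEOREM 2 (Large-market guarantee; AN, Theorem 3).** *In the setting of Theorem 1, scale the market as in Definition 1, with $\kappa\ge e$, and take $u_j=(\log\kappa)/D_j$. Then*

$$\alpha_j\le\frac{G_j+1}{2y_j^\circ D_j}\cdot\frac{\log\kappa}{\kappa},\qquad\delta_j\le\frac{e\,(\log\kappa)^{G_j-1}}{\kappa}.$$

*Consequently, from any start,*

$$\boxed{J(\pi)\ge\big(1-\tilde O(1/\kappa)\big)\,\mathrm{OPT}_{\mathrm{LP}}}$$

*and $\rho_j^{\mathrm{ALG}}\ge(1-\tilde O(1/\kappa))\,\beta_j$ for every $j\in\mathcal P$.*

### 4.5. The exact blocking probability

Theorem 2 needs nothing further. We include one more statement so that AN's finite-market guarantee is also recovered exactly. Their start is the following: independently for each type, draw the number of phantom labels uniformly from $\{0,\dots,K\}$, and give them i.i.d. levels with law $p(g):=M(g)/y$.

**PROPOSITION 1 (AN, Theorem 1 for these caps, and Lemma 6).** *In the setting of Theorem 1, AN's start is stationary. Hence $\alpha_j=1/(K_j+1)$. Under this start, a type-$j$ project arriving at any time is funded with probability*

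$$\rho_j^{\mathrm{ALG}}\ge\frac{K_j}{K_j+1}\,(\rho_j-\delta_j)_+.$$

## 5. Removing the logarithms

The logarithms in Theorem 2 come from choosing $u$ large enough that a project sharing its donors rarely runs late. Remark 1 suggests dropping the even split. Define the policy *Oldest-First* as follows.

- Start empty, admit every project of a type with $\rho_j>0$, and apply Maintenance as before.
- Remove a label when its deadline passes.
- Give each nonempty type donor rate $y_j$ as before, but display its oldest active project.

This policy has no caps, floor rates or phantom labels, and it turns no donor away.

**THEOREM 3 (Bounded loss rate).** *Suppose that Assumption 1 holds and (P) is feasible, and let $\pi$ be Oldest-First. Then*

$$\liminf_{T\to\infty}\frac{S_j^{\pi,T}}{\lambda_j}\ge\rho_j-\varepsilon_j,\qquad\text{where}\quad\varepsilon_j:=\frac{\mathbb E[L_j(L_j+1)]}{2(1+y_jD_j)}\le\frac{G_j+1}{2\lambda_jD_j}.$$

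*In particular,*

$$J(\pi)\ge\mathrm{OPT}_{\mathrm{LP}}-\sum_j\frac{w_j(G_j+1)}{2D_j}.$$

*Under Definition 1, the policy attains in the long run a $1-O(1/\kappa)$ fraction of $\mathrm{OPT}_{\mathrm{LP}}$ and of every floor $\beta_j$.*

REMARK 2 (Tightness). Take one project type with $G=1$, one donor type that always gives, and $\lambda=\mu$. AN's Proposition 2 shows that every policy on this instance loses at least a fraction $1/(1+\mu D)$ of $\mathrm{OPT}_{\mathrm{LP}}$. Here $L\equiv1$, $\rho=1$ and $y=\mu$, so $\varepsilon=1/(1+\mu D)$ and Theorem 3 is exact. The optimal worst-case rate is therefore $\Theta(1/\kappa)$, which settles the question at the end of AN's Section 4.6.

## 6. Concluding remarks

The large-market guarantee for Curate-Share rests on three facts. Work arrives as fast as donors remove it, a full system holds at least $K$ units of work, and every active project receives donors at rate at least $u$. The first two bound blocking through one drift equation, and the third bounds lateness. The stationary law is needed only for the exact blocking constant and for an explicit stationary start. Serving projects in arrival order removes the logarithms from the long-run ratio. We have not determined whether another choice of caps would remove them for Curate-Share itself.

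---

# Electronic companion

## EC.1. Further related work

*Drift arguments and finite buffers.* Kingman (1962) bounds mean waiting times by squaring the queue recursion, and Eryilmaz and Srikant (2012) develop zero-drift identities into a general method. Losses in finite buffers are also well studied. Baiocchi (1992) gives large-buffer asymptotics, and Asmussen and Pihlsgård (2007) express the loss rate of a doubly reflected Lévy process through its stationary law. Wolff (2002) uses Wald's equation to count losses per busy cycle at critical load, allowing any order of service. We do not claim the quadratic test function or the $1/K$ order of critical losses as new.

*Insensitivity.* Zachary (2007), developing an insight of Pechinkin, pairs arrivals that find $n$ jobs with departures that leave $n$ jobs behind, and shows that their effects on the product law cancel. Our proof of Proposition 1 is that cancellation, written with polynomials for AN's chain.

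*Queues with deadlines.* Kruk et al. (2011) study the work lost in heavy traffic under earliest-deadline-first service, which coincides with oldest-first when lifetimes are equal. AN analyze oldest-first service for $G=1$ by solving for the law of the virtual waiting time. Theorem 3 uses the same process for general goals and payments, but needs only the drift of its square.

## EC.2. Deferred proofs

### EC.2.1. The main theorem

**Proof of Lemma 1.** Let $a(g)$ be the probability that a script is ever active at level $g$. Levels strictly increase, so each level is visited at most once. We have $\lambda a(0)=\lambda c(0)=M(0)$. For $g\ge1$, induction and (1) give

$$\lambda a(g)=c(g)\sum_{r<g}q_r(g-r)\,\lambda a(r)=c(g)\,\Pi(g)=M(g).$$

Each active level $g$ consumes one donation, which reaches the goal with probability $\bar q_g(G-g)$. Summing over $g$ and using (2) gives both claims. □

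**Proof of Lemma 2.** While active, an admitted label receives donations at rate $y/N\ge u$. Generate them from two sources. One is a rate-$u$ Poisson clock, started at admission and independent of the script and the past. The other has the remaining rate $y/N-u$. Let $Y$ count the rings of the clock by age $D$. If $Y\ge L$, the script has ended by then. Hence $\delta\le\mathbb P[Y<L]\le\mathbb P[Y<G]$. □

**Proof of Lemma 3.** Let $W$ be the total number of donations left in the active scripts. Then $W\ge N$, and $W=0$ when $N=0$. We compute the drift of $W(W+1)$ in the enlarged configuration.

A donation lowers $W$ by one, and so lowers $W(W+1)$ by $2W$. Donations occur at rate $y$ whenever $W>0$. They therefore contribute $-2yW$ in every state.

When $N<K$, arrivals are admitted at rate $\lambda$. Each brings a fresh script and raises $W(W+1)$ by $2WL+L(L+1)$. Since $\lambda\mathbb E[L]=y$, they contribute $2yW+\lambda\mathbb E[L(L+1)]$.

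The total drift is thus

$$\begin{cases}\lambda\,\mathbb E[L(L+1)]\le(G+1)\,y&\text{if }N<K,\\[2pt]-2yW\le-2yK&\text{if }N=K.\end{cases}$$

The drift of any function of a finite Markov chain has stationary mean zero. Hence

$$0\le(G+1)(1-\alpha)-2K\alpha,$$

which is the first bound. The second follows from $2K+G+1\ge2(K+1)>2y/u$. □

**Proof of Theorem 1.** Let $f(x)$ be the probability that a project arriving to configuration $x$ is funded. Poisson arrivals are independent of the past, so an arrival at time $t$ is funded with probability $\mathbb E f(X(t))$. This converges to the stationary mean of $f$, which we call $\rho^{\mathrm{ALG}}$. Under a stationary start it equals that mean for all $t$. Funding occurs within time $D$ of arrival, so for $T\ge D$,

$$\lambda\int_0^{T-D}\mathbb E f(X(t))\,dt\ \le\ T\,S^{\pi,T}\ \le\ \lambda\int_0^T\mathbb E f(X(t))\,dt.$$

Therefore $S^{\pi,T}\to\lambda\rho^{\mathrm{ALG}}$.

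An arrival to the stationary system is admitted with probability $1-\alpha$, independently of its script. Given admission, its script reaches the goal with probability $\rho$ by Lemma 1, and is unfinished at age $D$ with probability $\delta$. A union bound gives (3). Thus $\rho_j^{\mathrm{ALG}}\ge\mathrm{CR}\cdot\rho_j$ for every $j$. Summing with weights $\lambda_jw_j$, and using $\rho_j\ge\beta_j$ on $\mathcal P$, gives (4). □

**Proof of Theorem 2.** Substitute $y=\kappa y^\circ$ and $uD=\log\kappa$ into Lemmas 2 and 3, and use $\sum_{k<G}x^k/k!\le e\,x^{G-1}$ for $x\ge1$. This gives the bounds on $\alpha_j$ and $\delta_j$. The finitely many $\rho_j>0$ do not depend on $\kappa$, so

$$\mathrm{CR}\ge1-\max_j(\alpha_j+\delta_j/\rho_j)=1-\tilde O(1/\kappa).$$

Now apply (4). □

### EC.2.2. The exact blocking probability

**Proof of Proposition 1.** The types evolve independently, so consider one of them. Encode the configuration with levels $g_1,\dots,g_n$ as the monomial $z_{g_1}\cdots z_{g_n}$. Encode a measure on configurations as the corresponding linear combination of monomials. With $s:=\sum_gp(g)z_g$, AN's start is $(1+s+\dots+s^K)/(K+1)$.

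Give one donation to a label whose level has law $p$. By (1), it is then active at level $h\ge1$ with probability $c(h)\Pi(h)/y=p(h)$. It cannot be at level $0$, so it leaves with the remaining probability $p(0)$. The recipient of a donation is chosen independently of the levels. Hence donations, which occur at rate $y$ when $n>0$, replace one factor $s$ of $s^n$ by $s+p(0)(1-z_0)$.

When $n<K$, new labels appear at rate $\lambda c(0)=y\,p(0)$ and multiply $s^n$ by $z_0$. The forward generator therefore maps

$$s^n\ \longmapsto\ y\,p(0)\,(1-z_0)\big(s^{n-1}\mathbf 1\{n>0\}-s^n\mathbf 1\{n<K\}\big).$$

These images sum to zero over $n=0,\dots,K$, so the start is stationary. Its count is uniform, which gives $\alpha=1/(K+1)$. The last claim follows from Theorem 1. □

### EC.2.3. The oldest-first policy

**Proof of Theorem 3.** Fix a type. Give each arrival a private rate-$y$ Poisson clock that starts when it becomes the oldest active project and then generates its donations. By memorylessness, this does not change the law of the system. Let $B$ be the time this clock takes to ring $L$ times, with $B=0$ if $L=0$. By Lemma 1 and the moments of a sum of $L$ exponentials,

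$$\lambda\,\mathbb E[B]=1,\qquad\mathbb E[B^2]=\mathbb E[L(L+1)]/y^2.$$

Let $V(t)\in[0,D]$ be the time until all projects active at $t$ have left. Later arrivals do not affect those projects. Between arrivals, $V$ falls at unit rate until it reaches $0$. An arrival, whose $B$ is independent of $V$, moves $V$ to $\min(V+B,D)$. Its script is cut off by the deadline exactly when $Z:=(V+B-D)_+$ is positive. Also,

$$\min(V+B,D)^2=(V+B)^2-2DZ-Z^2.$$

Since $\lambda\mathbb E[B]=1$, the drift of $V^2$ is

$$-2V+\lambda\,\mathbb E[2VB+B^2-2DZ-Z^2\mid V]=\lambda\,\mathbb E[B^2]-\lambda\,\mathbb E[2DZ+Z^2\mid V].\tag{5}$$

Given $V$ and $L$, the event $Z>0$ says that the clock rings fewer than $L$ times in its first $D-V$ time units. The further wait for the next ring is exponential with rate $y$ and independent of this event. On the event, that wait is at most $Z$. Hence

$$\mathbb E[2DZ+Z^2\mid V]\ge\Big(\frac{2D}y+\frac2{y^2}\Big)\,\mathbb P[Z>0\mid V].\tag{6}$$

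Let $\eta(t)$ be the probability that an arrival at time $t$ is cut off. Integrating (5) from $V(0)=0$ and applying (6) gives

$$0\le\mathbb E[V(T)^2]\le\frac{\lambda}{y^2}\int_0^T\Big(\mathbb E[L(L+1)]-2(1+yD)\,\eta(t)\Big)\,dt.$$

Thus $\int_0^T\eta(t)\,dt\le\varepsilon T$.

By Lemma 1, an arrival at time $t$ is funded with probability at least $\rho-\eta(t)$. The expected number of projects funded by time $T+D$ is therefore at least $\lambda T(\rho-\varepsilon)$, which proves the bound on the $\liminf$. The bound on $\varepsilon$ follows from $\mathbb E[L(L+1)]\le(G+1)y/\lambda$. Summing over types with weights $\lambda_jw_j$ gives the bound on $J(\pi)$. Finally, under Definition 1, $\varepsilon_j=O(1/\kappa)$ while $\rho_j>0$ is fixed. So every type attains a $1-O(1/\kappa)$ fraction of $\rho_j$, which gives the claims for both value and floors. □
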